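\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Pricing Simplistic Worldviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the welfare theorem of \citet{sk}. In their persuasion model, each player wants a binary action to match a different binary dimension of the state, the receiver has a strict default action, and a naive receiver treats the dimensions as independent. We write the sender's problem as that of a consumer and observe that naivete moves both of her prices in the same direction while leaving her income fixed. No optimal signal has to be computed. If naivete raises the perceived probability that the players agree, it strictly helps the sender and strictly hurts the receiver. If it lowers that probability, the effects are reversed: weakly for every prior, and strictly when both states of disagreement have positive probability.
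\end{abstract}

\noindent\textbf{Keywords:} Bayesian persuasion; correlation neglect; obedience

\noindent\textbf{JEL Classification:} D82, D83, D91

\section{Introduction}

In the persuasion model of \citet{kg}, a sender (she) designs information for a receiver (he) who shares her prior. Suppose instead that the two care about different issues, and that the receiver overlooks how the issues are related. Who gains from his oversight?

\citet{sk} answer this question for two binary issues and a binary action. Their main result (Proposition 3 there) says that a \emph{simplistic worldview}, which treats the issues as independent, favors the sender when it exaggerates the probability of agreement and favors the receiver when it understates that probability. They prove it by solving the sender's problem against both kinds of receiver and comparing the solutions case by case.

In this paper, we prove the result without solving either problem. The receiver follows advice exactly when he believes that it leads him into error no more often than his default action does. The sender thus has a \emph{budget} of errors, and the \emph{price} of an error in a state is the probability that the receiver assigns to that state. A simplistic worldview leaves the budget unchanged and shifts the two relevant prices by the same amount. What remains is the fact that a consumer who cannot afford everything she wants gains when all prices fall.

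\subsection{Illustrative example}

An engineer advises a railway on whether to replace its brakes. She wants them replaced if the new ones are safer, and the railway wants them replaced if the new ones are cheaper to run. The true prior and the product of its marginals are as follows.

\begin{center}
\begin{tabular}{l|cc}
true & not cheaper & cheaper\\ \hline
not safer & 0.2 & 0.3\\
safer & 0.4 & 0.1
\end{tabular}
\qquad
\begin{tabular}{l|cc}
naive & not cheaper & cheaper\\ \hline
not safer & 0.3 & 0.2\\
safer & 0.3 & 0.2
\end{tabular}
\end{center}

Without advice, the railway keeps the old brakes and errs with probability $0.4$ under either prior. The engineer has no reason to mislead it when they agree. Let her mislead it with probability $x$ when the new brakes are only cheaper, and with probability $y$ when they are only safer. If the advice is followed, she gets her way with probability $0.3+0.3x+0.4y$, and the railway with probability $1-0.3x-0.4y$.

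A rational railway follows the advice if and only if $0.3x+0.4y\le 0.4$. The engineer then obtains $0.7$, for instance with $(x,y)=(0,1)$, and the railway obtains $0.6$. For a naive railway the condition is $0.2x+0.3y\le0.4$. The same advice now costs only $0.3$, and the engineer can spend the remainder on raising $x$ to $1/2$. Whatever her best advice may be, it gives her at least $0.85$ and leaves the railway at most $0.45$.

\subsection{Related literature}

Our argument relates to three lines of work. First, the model and the theorem belong to \citet{sk}, whose proof is the only earlier one we know. So do two ideas that we use: naivete relaxes or tightens obedience (their Lemma 4), and the sum of the payoffs is constant across optima. They combine these ideas informally after that lemma. Their formal proof characterizes the optimal signals (their Propositions 1 and 2), substitutes three forms of the solution into the payoff difference, and signs the three resulting fractions. Our contribution is to choose variables in which the relaxation is visible at once, so that one comparison replaces these steps for both directions of the bias. We also show that their two conditions for strictness always hold, and we settle the priors under which a state of disagreement has probability zero.

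Second, we use standard tools of binary-action persuasion. Treating messages as recommendations goes back to \citet{kg}. It is a familiar fact that, with two actions, obedience amounts to granting the receiver his no-information payoff, and we claim no credit for it; see \citet{ichihashi} for a general study of that setting. \citet{btxz} describe the sender's problem as a fractional knapsack problem. \citet{yt} also pass from the sender's payoff to the receiver's through their sum, in a common-prior model with a state-independent sender.

Third, \citet{ac} develop the general theory of persuasion with heterogeneous priors, and \citet{lmr} study a receiver who neglects correlation across signals. Our proofs do not rely on any result from the papers above.

\section{Preliminaries}

\subsection{The model}

There are four states $\omega_{k\ell}$, with $k,\ell\in\{0,1\}$, and $\omega_{k\ell}$ has true probability $\mu_{k\ell}$. The receiver takes an action $a\in\{0,1\}$. The sender earns $1$ if $a=k$, the receiver earns $1$ if $a=\ell$, and each earns $0$ otherwise. Thus they agree in $\omega_{00}$ and $\omega_{11}$ and disagree in $\omega_{01}$ and $\omega_{10}$. As in \citet{sk}, action $0$ is the strict default: throughout the paper,
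\[
r\equiv\mu_{01}+\mu_{11}<\tfrac12 .
\]

A \emph{rational} receiver has prior $\mu$. A \emph{naive} receiver has prior $\hat\mu$, the product of the marginals of $\mu$. Let $c\equiv\hat\mu_{11}-\mu_{11}$. The two priors have the same row and column sums, so
\begin{equation}\label{eq:shift}
\hat\mu_{01}=\mu_{01}-c,\qquad \hat\mu_{10}=\mu_{10}-c,\qquad \hat\mu_{00}=\mu_{00}+c .
\end{equation}
Hence $c>0$ means that the naive receiver exaggerates agreement.

The sender knows the receiver's prior $q\in\{\mu,\hat\mu\}$ and commits to a \emph{signal} $\pi$, which assigns to each state a distribution over a finite set of messages. Write
\[
Q_\ell(m)\equiv q_{0\ell}\,\pi(m\mid\omega_{0\ell})+q_{1\ell}\,\pi(m\mid\omega_{1\ell}).
\]
The receiver applies Bayes' rule and breaks ties toward $1$. That is, after message $m$ he takes action $1$ if and only if $Q_1(m)\ge Q_0(m)$.\footnote{This also fixes his action after messages that he considers impossible. Such messages never occur, because $\mu_{k\ell}>0$ implies $\hat\mu_{k\ell}>0$.} Both players' expected payoffs are evaluated under $\mu$, and a signal is \emph{optimal} if it maximizes the sender's.

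\subsection{Obedience as a budget constraint}

The \emph{error profile} of a signal is the vector $e\in[0,1]^4$ in which $e_{k\ell}$ is the probability, in state $\omega_{k\ell}$, that the receiver takes the action $a\ne\ell$. All proofs are in the appendix.

\begin{lemma}\label{lem:budget}
Let the receiver's prior be $q\in\{\mu,\hat\mu\}$. A vector $e\in[0,1]^4$ is the error profile of some signal if and only if
\begin{equation}\label{eq:budget}
\sum_{k,\ell}q_{k\ell}\,e_{k\ell}\le r .
\end{equation}
\end{lemma}

The right-hand side is the probability that the default action is wrong. It depends only on a marginal of the prior, so it is the same for both receivers.

\section{The sender's problem as a consumer's problem}

Errors benefit the sender only in the two states of disagreement. Call $(x,y)=(e_{01},e_{10})\in[0,1]^2$ a \emph{bundle}, and call it \emph{affordable at $q$} if its \emph{cost} $q_{01}x+q_{10}y$ is at most $r$. Define
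\begin{equation}\label{eq:Z}
Z(q)\equiv\max\bigl\{\mu_{01}x+\mu_{10}y \;:\; (x,y)\in[0,1]^2,\ \ q_{01}x+q_{10}y\le r\bigr\}.
\end{equation}

\begin{lemma}\label{lem:value}
Let the receiver's prior be $q\in\{\mu,\hat\mu\}$. An optimal signal exists, and every optimal signal gives the sender $\mu_{00}+\mu_{11}+Z(q)$ and the receiver $1-Z(q)$.
\end{lemma}

The receiver's worldview therefore affects welfare only through the \emph{prices} $q_{01}$ and $q_{10}$.

We do not need the optimal signals, but when $\mu$ has full support they can be read off \eqref{eq:Z}. The bundle $(x,y)$ recommends action $1$ with probabilities $(0,1-x,y,1)$ in $(\omega_{00},\omega_{01},\omega_{10},\omega_{11})$. The sender buys $(1,1)$ if she can afford it. Otherwise she spends her whole budget, starting with the good that has the larger ratio $\mu_{k\ell}/q_{k\ell}$; if the ratios are equal, any division is optimal. This rule gives Propositions 1 and 2 of \citet{sk}.

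\section{Welfare effects of a simplistic worldview}

Let $V$ and $U$ be the expected payoffs of the sender and the receiver under an optimal signal when the receiver is rational. Let $\hat V$ and $\hat U$ be their counterparts when he is naive. If $c=0$, the two priors coincide and so do the payoffs.

\begin{proposition}\label{pr:main}
Let $\mu$ be any prior with $r<1/2$.
\begin{enumerate}
\item[(i)] If $c>0$, then $\hat V>V$ and $\hat U<U$. In this case $\mu_{11}<\mu_{10}$.
\item[(ii)] If $c<0$, then $\hat V\le V$ and $\hat U\ge U$, and both inequalities are strict if $\mu_{01},\mu_{10}>0$. In this case $\hat\mu_{11}<\hat\mu_{10}$.
\end{enumerate}
\end{proposition}

Proposition 3 of \citet{sk} asserts the weak inequalities, and adds that they are strict if and only if $\mu_{11}<\mu_{10}$ (for $c>0$) or $\hat\mu_{11}<\hat\mu_{10}$ (for $c<0$). Proposition \ref{pr:main} gives these equivalences by showing that both sides are true, provided that $\mu_{01},\mu_{10}>0$ when $c<0$.

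This proviso is implicit in the original proof, which divides by $\mu_{01}$ and $\mu_{10}$, and it cannot be dropped. If $\mu_{00}=2/3$ and $\mu_{11}=1/3$, then $c=-2/9$ and $\hat\mu_{11}<\hat\mu_{10}$, yet full disclosure gives both players $1$ under either worldview.

The remaining priors with $c<0$ are settled directly by \eqref{eq:Z}. If $\mu_{10}=0$, then $(1,0)$ is affordable at both priors because $q_{01}\le r$, so $Z(\hat\mu)=Z(\mu)=\mu_{01}$ and naivete has no effect. If $\mu_{01}=0<\mu_{10}$, then $Z(q)=\mu_{10}\min\{1,r/q_{10}\}$. Since $\hat\mu_{10}>\mu_{10}$ and $r>0$, the effect is strict exactly when $\hat\mu_{10}>r$.

\section{Conclusion}

In the model of \citet{sk}, a naive receiver is right about how often his default action fails, but he misjudges how often his interests conflict with the sender's. The first belief sets the sender's budget and the second sets her prices. Their welfare theorem follows because both prices move in the same direction, and because whatever the sender buys is paid for by the receiver.

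\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
After each message, the receiver takes the action that he considers less likely to be wrong. Hence the error profile of any signal satisfies
\[
\sum_{k,\ell}q_{k\ell}\,e_{k\ell}=\sum_m\min\{Q_0(m),Q_1(m)\}\le\sum_m Q_1(m)=r .
\]
Conversely, let $e$ satisfy \eqref{eq:budget}. In state $\omega_{k\ell}$, send message $1-\ell$ with probability $e_{k\ell}$ and message $\ell$ otherwise. Then \eqref{eq:budget} reads $Q_0(1)+Q_1(0)\le r$. Since $r=Q_1(1)+Q_1(0)$, we get $Q_0(1)\le Q_1(1)$. Since $r<1-r=Q_0(1)+Q_0(0)$, we get $Q_1(0)<Q_0(0)$. So the receiver follows both messages, and the error profile is $e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Let $L=\mu_{00}e_{00}+\mu_{11}e_{11}$ and $z=\mu_{01}e_{01}+\mu_{10}e_{10}$. The profile $e$ gives the sender $\mu_{00}+\mu_{11}-L+z$ and the receiver $1-L-z$. By Lemma \ref{lem:budget}, the sender chooses $e$ from the nonempty compact set given by \eqref{eq:budget}, so an optimum exists. Resetting $e_{00}$ and $e_{11}$ to zero preserves \eqref{eq:budget} and $z$, and makes $L$ zero. Hence every optimum has $L=0$ and $z=Z(q)$.
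\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:main}]
Let $s=\mu_{10}+\mu_{11}$. As $c\neq0$, both $r$ and $s$ are positive, since otherwise $\mu_{11}=\hat\mu_{11}=0$. Thus $\hat\mu_{10}=s(1-r)>sr=\hat\mu_{11}$.

Let $(p,q)=(\mu,\hat\mu)$ if $c>0$, and $(p,q)=(\hat\mu,\mu)$ if $c<0$. By \eqref{eq:shift}, both prices are strictly higher at $p$ than at $q$. In particular,
\[
p_{01}+p_{10}\ \ge\ \hat\mu_{01}+\hat\mu_{10}\ >\ \hat\mu_{01}+\hat\mu_{11}\ =\ r\ =\ p_{01}+p_{11}.
\]
So $p_{11}<p_{10}$, which is the last claim in both (i) and (ii), and $(1,1)$ is not affordable at $p$.

Take a bundle that attains $Z(p)$. At $q$ it costs strictly less than $r$, because either it is $(0,0)$ or it is strictly cheaper than at $p$. Hence $Z(q)\ge Z(p)$. One of its coordinates is below $1$, and raising that coordinate slightly keeps the bundle affordable at $q$. Hence $Z(q)>Z(p)$ if $\mu_{01},\mu_{10}>0$, which \eqref{eq:shift} guarantees when $c>0$. By Lemma \ref{lem:value}, $\hat V-V=U-\hat U=Z(\hat\mu)-Z(\mu)$, and the payoff comparisons follow.
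\end{proof}

\end{document}
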